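\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cF{\mathcal{F}}
\def\cL{\mathcal{L}}
\def\cO{\mathcal{O}}
\def\cV{\mathcal{V}}
\def\sZ{\mathsf{Z}}
\def\Tr{\operatorname{Tr}}
\def\Kr{\operatorname{Kr}}
\def\Ga{\operatorname{Gamma}}
\def\diag{\operatorname{diag}}

\begin{document}

\title{\Large\bf A non-Hermitian $\beta$-ensemble containing\\
the three Gaussian symmetry classes,\\
its bulk limit, and its matrix-valued diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $\beta>0$ we consider the Hessenberg matrix with independent entries that has standard complex Gaussians on and above the diagonal and the Dumitriu--Edelman subdiagonal. We prove that for $\beta=1,2,4$, at every matrix size, its eigenvalues have exactly the law of those of the Gaussian complex symmetric, complex Ginibre, and Gaussian complex self-dual matrices. The identity extends to an elliptic deformation that ends at the Hermitian $\beta$-ensemble. For the undeformed model and every fixed $\beta>0$ we give the joint eigenvalue density and prove a local circular law. We also show that the eigenvalues near any bulk point converge to one translation-invariant point process. As $\beta\to\infty$ this process converges to the zeros of the planar Gaussian analytic function. Finally we construct a matrix-valued diffusion with these one-time eigenvalue laws. It is the non-Hermitian matrix Brownian motion when $\beta=2$. In the Hermitian case its eigenvalues solve Dyson's equation with parameter $\beta$, for all times if $\beta\ge2$ and up to an exit time otherwise.
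\end{abstract}

\section{Introduction and Results}

The Gaussian ensembles of real symmetric, complex Hermitian and quaternion Hermitian matrices are the cases $\beta=1,2,4$ of one family. For every $\beta>0$ this family has a dynamics, the Dyson Brownian motion (BM) \cite{Dys}, and a tridiagonal model with independent entries \cite{DE}.

Complexifying the three ensembles gives the Gaussian \textit{complex symmetric}, \textit{complex Ginibre} and \textit{complex self-dual} matrices. They are called classes ${\rm AI}^\dagger$, ${\rm A}$ and ${\rm AII}^\dagger$, and are believed to represent the three types of non-Hermitian bulk statistics \cite{HKKU}. The Ginibre eigenvalues form a planar Coulomb gas \cite{Gin}. The other two classes do not, and they have been much harder to study. Hastings \cite{Has} investigated the self-dual class. The one-point density of the symmetric class was found in \cite{AFS}. Recently Xiao, Chen and Ryu \cite{XCR} identified the joint densities with scattering states of the Calogero model. A tridiagonal non-Hermitian $\beta$-ensemble was proposed by Mezzadri and Taylor \cite{MT}, but its $\beta=2$ member is not the Ginibre ensemble.

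Esaki, Katori and Yabuoku \cite{EKY} derived stochastic differential equations (SDEs) for the eigenvalues and eigenvector-overlaps of the non-Hermitian matrix-valued BM. In item (3) of their Section 5 they asked whether a parameter $\beta$ can be introduced into this system. We give such a construction. Its main feature is that, although it is built from complex matrices without any symmetry, it reproduces the eigenvalue laws of all three classes exactly.

\subsection{The model and the three symmetry classes}

Throughout, $\beta>0$, $k:=\beta/2$ and $\tau\in[0,1]$. A standard complex Gaussian $g$ has $\E|g|^2=1$. The law $\Ga(a)$ has density $x^{a-1}e^{-x}/\Gamma(a)$. We write $\Delta(z)=\prod_{j<l}(z_l-z_j)$, and $m$ is the Lebesgue measure on $\C$.

\begin{df}
Take independent variables: standard real Gaussians $x_j,y_j$, standard complex Gaussians $g_{jl}$, and $b_j>0$ with $b_j^2\sim\Ga(k(N-j))$. Let $H$ be the $N\times N$ matrix with
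\begin{gather*}
H_{j+1,j}=b_j,\qquad
H_{jj}=\sqrt{\tfrac{1+\tau}2}\,x_j+i\sqrt{\tfrac{1-\tau}2}\,y_j,\\
H_{jl}=\tau b_j{\bf 1}_{l=j+1}+\sqrt{1-\tau^2}\,g_{jl}\quad(j<l),
\end{gather*}
and $H_{jl}=0$ for $j>l+1$. Its unordered eigenvalues $\Lambda=(\Lambda_1,\dots,\Lambda_N)$ form the Hessenberg $\beta$-ensemble with parameter $\tau$.
\end{df}

For $\tau=0$ the entries on and above the diagonal are independent standard complex Gaussians. For $\tau=1$, $H$ is the matrix of \cite{DE}, whose eigenvalues have density proportional to $|\Delta(x)|^\beta e^{-\sum x_j^2/2}$ on $\R^N$. We write $\E_\beta$ for the expectation under this density. The operator
\[
\cL_\beta=\sum_j\partial_j^2+\beta\sum_{j\ne l}\frac{\partial_j}{z_j-z_l}
\]
is twice the generator of the Dyson BM. It maps symmetric polynomials to symmetric polynomials and lowers the degree by two, so its exponential is a finite sum on each of them.

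\begin{thm}\label{thm:mom}
For all $N\ge1$, $\beta>0$, $\tau\in[0,1]$ and all symmetric polynomials $p,q$,
\begin{equation}\label{eq:mom}
\E\big[p(\Lambda)\overline{q(\Lambda)}\big]
=\E_\beta\Big[\big(e^{(\tau-1)\cL_\beta/2}p\big)\,\overline{\big(e^{(\tau-1)\cL_\beta/2}q\big)}\Big].
\end{equation}
\end{thm}

For $\beta=1,2,4$ let $X_1,X_2$ be independent GOE, GUE or GSE matrices, normalized so that their eigenvalues follow $\E_\beta$. Quaternion matrices are written as $2N\times2N$ complex matrices. Put
\begin{equation}\label{eq:Z}
Z=\sqrt{\tfrac{1+\tau}2}\,X_1+i\sqrt{\tfrac{1-\tau}2}\,X_2 .
\end{equation}
At $\tau=0$ these are the Gaussian ensembles of classes ${\rm AI}^\dagger$, ${\rm A}$, ${\rm AII}^\dagger$. For $\beta=4$ each eigenvalue of $Z$ is double, and we count it once. Our first main result is the following.

\begin{thm}\label{thm:id}
For $\beta\in\{1,2,4\}$, $N\ge1$ and $\tau\in[0,1]$, the eigenvalues of $Z$ and those of $H$ have the same joint law.
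\end{thm}

The case $\beta=2$ is the usual Householder reduction, and $\tau=1$ is the theorem of \cite{DE}. For $\beta=1,4$ and $\tau<1$ we do not obtain $H$ by conjugating $Z$. The proof is an interpolation in $\beta$ from the even integers.

The joint density is a Coulomb weight times an explicit positive factor. For distinct $z_1,\dots,z_N$, let $T$ be strictly upper triangular and let $v\in\C^N$, all with independent standard complex Gaussian entries. Let $W$ be the unipotent upper triangular matrix with $W(\diag z+T)W^{-1}=\diag z$.

\begin{prop}\label{prop:den}
For $\tau=0$ and $\beta>0$, the randomly ordered eigenvalues of $H$ have the density
\[
\frac{|\Delta(z)|^{\beta}\,e^{-\sum_j|z_j|^2}}{\pi^NN!\prod_{j=1}^N\Gamma(kj)}\;
\E\prod_{j=1}^N|(Wv)_j|^{\beta-2}.
\]
\end{prop}

For $N=2$ and $\beta=4$, for instance, the interaction is $|z_1-z_2|^4+2|z_1-z_2|^2$.

\begin{rem}
At $\tau=0$ the right side of \eqref{eq:mom} is the Dunkl--Fock inner product of type $A$ \cite{Dun,BO}. Theorem \ref{thm:mom} thus shows that, on symmetric polynomials, this inner product is given by a positive measure for every $\beta>0$.

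Our proof uses powers of the \textit{Krylov determinant}
\[
\Kr(M):=\det(e_1,Me_1,\dots,M^{N-1}e_1).
\]
Its integer powers are known as the ground states of the quantum Hall matrix model \cite{Pol,HvR}. Their relation to the Calogero model, Lemma \ref{lem:int} below, is also known \cite{Pol,KS,EG}. We have not found Theorem \ref{thm:id} for $\beta=1,4$ and $\tau<1$ in the literature.
\end{rem}

\subsection{Circular law and bulk limit}

In this subsection $\tau=0$. We write $\nabla^2$ for the Laplacian on $\C$.

\begin{thm}\label{thm:circ}
For each $\beta>0$ there is $C$ such that for all $N\ge2$ and $\varphi\in C_c^\infty(\C)$,
\[
\E\bigg|\sum_{j=1}^N\varphi\Big(\frac{\Lambda_j}{\sqrt{kN}}\Big)-\frac N\pi\int_{|z|<1}\varphi\,dm\bigg|
\le C\log N\int|\nabla^2\varphi|\,dm .
\]
\end{thm}

The right side does not change when $\varphi$ is rescaled. Hence the circular law holds on all scales much larger than $(N^{-1}\log N)^{1/2}$. The second main result concerns the scale of the eigenvalue spacing. Point processes carry the vague topology.

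\begin{thm}\label{thm:bulk}
For each $\beta>0$ there is a point process $\Xi^{(\beta)}$ on $\C$ with the following properties.
\begin{description}
\item{\rm(i)} If $z_N\in\C$ and $\limsup|z_N|^2/N<1$, then $\sum_j\delta_{\Lambda_j/\sqrt k-z_N}$ converges in law to $\Xi^{(\beta)}$ as $N\to\infty$.
\item{\rm(ii)} The law of $\Xi^{(\beta)}$ is invariant under translations and rotations, and its intensity is $1/\pi$.
\item{\rm(iii)} As $\beta\to\infty$, $\Xi^{(\beta)}$ converges in law to the zero set of $\sum_{j\ge0}\xi_jz^j/\sqrt{j!}$, where the $\xi_j$ are independent standard complex Gaussians.
\end{description}
\end{thm}

By Theorem \ref{thm:id}, the bulk limits of the three Gaussian classes are $\Xi^{(1)}$, $\Xi^{(2)}$ and $\Xi^{(4)}$. So one family contains the infinite Ginibre process and the two other bulk processes, and it ends at the zeros of the planar Gaussian analytic function.

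\begin{rem}
For $\beta=2$, Krishnapur and Vir\'ag \cite{KV} used the Hessenberg form to describe the characteristic polynomial by an urn scheme, and obtained its limit at the origin. The recurrence and the kernel in Section \ref{sec:rec} are taken from their approach. For general $\beta$ there is no determinantal formula to supply translation invariance. We obtain it from a $\beta$-version of the spherical ensemble of \cite{Kri}.
\end{rem}

\subsection{SDEs with the parameter $\beta$}

Let $\cV$ be the space of complex $N\times N$ matrices if $\tau<1$, and of Hermitian matrices if $\tau=1$. Let $B(t)$ be the BM in $\cV$ with $B(0)=0$ and
\[
\langle dB_{jl},d\overline{B_{j'l'}}\rangle=\delta_{jj'}\delta_{ll'}\,dt,\qquad
\langle dB_{jl},dB_{j'l'}\rangle=\tau\,\delta_{jl'}\delta_{lj'}\,dt .
\]
After the time change $t\mapsto t/N$, this is the process of \cite{EKY} if $\tau=0$, and the elliptic process of \cite{Yab} in general. We give $\cV$ the Euclidean norm $|\cdot|$ for which $B$ is a standard BM.

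The weight $|\Kr|^{\beta-2}$ is locally integrable by Lemma \ref{lem:hess}, and it is smooth and positive off a closed null set. Hence the form
\[
\mathcal E(f,f)=\frac12\int_{\cV}|\nabla f|^2\,|\Kr(M)|^{\beta-2}\,dM,\qquad f\in C_c^\infty(\cV),
\]
is closable, and its closure defines a diffusion $M(t)$ \cite{FOT}.

Suppose that $\Kr(M)\ne0$ and that the spectrum is simple. The right eigenvectors can then be scaled in exactly one way so that their sum is $e_1$. Let $S$ be the matrix with these columns. As in \cite{EKY}, put $A=S^\dagger S$ and $\cO_{jl}=A^{-1}_{jl}A_{lj}$. Define the matrix $F=F(M)$ by $d\log\Kr(M)=\Tr(F\,dM)$.

\begin{thm}\label{thm:dyn}
Let $\beta>0$ and $\tau\in[0,1]$.
\begin{description}
\item{\rm(i)} The diffusion is conservative. Let $\nu_t$ be the law of $B(t)$ reweighted by $|\Kr|^{\beta-2}$ and normalized. If $M(s)\sim\nu_s$, then $M(t)\sim\nu_t$ for all $t\ge s>0$. Under $\nu_t$ the eigenvalues are distributed as those of $\sqrt t\,H$.
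\item{\rm(ii)} Up to the first time $\sigma$ at which $\Kr(M)=0$ or two eigenvalues coincide,
\begin{align}
dM&=dB+\frac{\beta-2}4\,(F^\dagger+\tau F)\,dt,\label{eq:sdeM}\\
d\Lambda_j&=(S^{-1}dB\,S)_{jj}
+\frac{\tau(\beta+2)}4\sum_{l:\,l\ne j}\frac{dt}{\Lambda_j-\Lambda_l}
+\frac{\beta-2}4\sum_{l\ne n}\frac{\cO_{jl}+A^{-1}_{jl}A_{nj}}{\overline{\Lambda_l}-\overline{\Lambda_n}}\,dt .\label{eq:sdeL}
\end{align}
If $\beta\ge2$, the solution of \eqref{eq:sdeM} has $\sigma=\infty$ a.s., for every initial matrix with $\Kr\ne0$ and simple spectrum.
\end{description}
\end{thm}

For $\beta=2$ we have $dM=dB$. For $\tau=1$ the matrix $A$ is diagonal, the martingale terms in \eqref{eq:sdeL} are independent real BMs, and the drift equals $\frac\beta2\sum_{l\ne j}(\Lambda_j-\Lambda_l)^{-1}$. This is Dyson's equation.

\begin{rem}
By \eqref{eq:sdeM}, each equation of \cite{EKY} acquires one extra drift. For example, let $\tau=0$, $h=(M-z)^\dagger(M-z)+|w|^2$ and $\Psi=\frac1{2N}\log\det h$. In our time scale the drift of the Fuglede--Kadison field $\Psi$ is
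\[
2N|\partial_w\Psi|^2+\frac{\beta-2}{4N}\operatorname{Re}\Tr\big[h^{-1}(M-z)^\dagger F^\dagger\big].
\]
For $\beta=1,4$, the agreement with the classical ensembles concerns the eigenvalues at one time. We make no such claim for eigenvectors or for several times.
\end{rem}

Section \ref{sec:pre} contains three lemmas on Gaussian matrices and the Krylov determinant. Section \ref{sec:rec} studies the recurrences behind the limit theorems. The results above are proved in Section \ref{sec:proofs}, and Section \ref{sec:future} lists open questions.

\section{Preliminaries}\label{sec:pre}

\subsection{A Gaussian identity}

Let $\square$ be the Laplacian of a real Euclidean space. Polynomials on this space extend to its complexification. Let $X,X_1,X_2$ be independent standard Gaussian vectors, and define $Z$ by \eqref{eq:Z}. The following is the classical Segal--Bargmann identity.

\begin{lem}\label{lem:SB}
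For polynomials $f,g$,
\[
\E\big[f(Z)\overline{g(Z)}\big]=\E\Big[\big(e^{(\tau-1)\square/2}f\big)(X)\,\overline{\big(e^{(\tau-1)\square/2}g\big)(X)}\Big].
\]
\end{lem}
\begin{proof}
For $f(z)=e^{a\cdot z}$ and $g(z)=e^{c\cdot z}$, both sides equal $\exp\{a\cdot\bar c+\frac\tau2(a\cdot a+\bar c\cdot\bar c)\}$. Expand in $a$ and $\bar c$.
\end{proof}

We apply this to the three spaces of Hermitian matrices, where the squared norm is the sum of the squared eigenvalues. A symmetric polynomial $p$ of the eigenvalues is a polynomial in traces of powers. It is therefore a polynomial in the matrix, also after complexification, and we denote it again by $p$. The radial part of the Laplacian is given by Dyson's formula \cite{Dys},
\begin{equation}\label{eq:rad}
\square p=\cL_\beta p,\qquad\beta=1,2,4 .
\end{equation}

\subsection{The Krylov determinant}

If $M=S\diag(z)S^{-1}$, then
\begin{equation}\label{eq:Kr}
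\Kr(M)=\Delta(z)\,\det S\,\prod_j(S^{-1}e_1)_j .
\end{equation}
In this subsection $\square=\sum_{j,l}\partial_{M_{jl}}\partial_{M_{lj}}$ is the Laplacian of the complex Hermitian matrices. It commutes with conjugation by $GL_N(\C)$.

\begin{lem}\label{lem:int}
For every integer $r\ge0$ and every symmetric polynomial $p$,
\[
\square(p\Kr^r)=(\cL_{2+2r}\,p)\Kr^r .
\]
\end{lem}
\begin{proof}
If $ge_1=e_1$, then $\Kr(gMg^{-1})=\det g\,\Kr(M)$. Hence $f:=\square\Kr^r$ satisfies $f(gMg^{-1})=(\det g)^rf(M)$ for such $g$. When $\Kr(M)\ne0$ we have $M=gCg^{-1}$, where $g=(e_1,Me_1,\dots,M^{N-1}e_1)$ and $C$ is the companion matrix of $M$. So $f(M)=\Kr(M)^rf(C)$. Now $f(C)$ is a polynomial in $M$, while $f$ has smaller degree than $\Kr^r$. Therefore $f=0$.

At a Hermitian matrix with simple eigenvalues $x_j$ and spectral projections $P_j$, the gradient of $p$ is $\sum_j(\partial_jp)P_j$. A displacement along $P_j$ changes $x_j$ and leaves the eigenvectors fixed. By \eqref{eq:Kr}, the derivative of $\Kr^r$ along $P_j$ is $r\Kr^r\sum_{l\ne j}(x_j-x_l)^{-1}$. The product rule and \eqref{eq:rad} with $\beta=2$ now give the identity on a dense set of Hermitian matrices. Both sides are polynomials, so it holds everywhere.
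\end{proof}

\subsection{Hessenberg reduction}

Let $G$ be the matrix \eqref{eq:Z} with $\beta=2$. It has the law of $B(1)$.

\begin{lem}\label{lem:hess}
For every $\beta>0$ we have $\E|\Kr(G)|^{\beta-2}=\prod_{j=1}^{N-1}\Gamma(kj)/\Gamma(j)$. Under the law of $G$ reweighted by $|\Kr|^{\beta-2}$, the eigenvalues are distributed as those of $H$.
\end{lem}
\begin{proof}
The law of $G$ is invariant under unitary conjugation, and its diagonal is distributed as that of $H$. The entries below the diagonal are independent standard complex Gaussians. For $j<l$ we have $G_{jl}=\tau\overline{G_{lj}}+\sqrt{1-\tau^2}\,g_{jl}$, with further independent Gaussians $g_{jl}$.

Conjugate by a unitary $1\oplus U$, depending only on the first column, which maps the part of this column below the diagonal to $(b_1,0,\dots,0)^{\rm t}$. Then $b_1^2\sim\Ga(N-1)$. The part of the first row to the right of the diagonal becomes $(\tau b_1,0,\dots,0)$ plus $\sqrt{1-\tau^2}$ times an independent standard Gaussian vector. The lower block is an independent matrix of the same kind as $G$. Iterating, we conjugate $G$ to $H$ with $\beta=2$, by a unitary that fixes $e_1$.

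Such a conjugation preserves $|\Kr|$, and $|\Kr(H)|=\prod_jb_j^{N-j}$. The reweighting therefore changes only the law of the $b_j$. It turns $\Ga(N-j)$ into $\Ga(N-j+(k-1)(N-j))=\Ga(k(N-j))$.
\end{proof}

\section{Recurrences for the characteristic polynomial}\label{sec:rec}

In this section $\tau=0$.

\subsection{The planar and the spherical recurrence}

Take independent standard complex Gaussians $g_{jn},g'_{jn},\xi_j$. Independently, take $a_n>0$ with $ka_n^2\sim\Ga(kn)$ for $n\ge1$. The \textit{planar recurrence} is $\phi_0=1$ and
\begin{equation}\label{eq:pl}
a_{n+1}\phi_{n+1}(z)=z\phi_n(z)+k^{-1/2}\sum_{j\le n}g_{jn}\phi_j(z).
\end{equation}
Reflect $H/\sqrt k$ in its antidiagonal. This preserves the spectrum and gives a Hessenberg matrix with subdiagonal distributed as $a_1,\dots,a_{N-1}$. Expansion along the last column shows that its characteristic polynomial has the law of
\[
p_N:=a_1\cdots a_N\,\phi_N .
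\]

The \textit{spherical recurrence} of size $N$ is $\phi_0=1$ and, for $0\le n<N$,
\begin{equation}\label{eq:sp}
a_{n+1}\phi_{n+1}=zd_n\phi_n+k^{-1/2}\Big(\sum_{j\le n}g_{jn}\phi_j+\frac z{\sqrt N}\sum_{j<n}g'_{jn}\phi_j\Big).
\end{equation}
Here the $d_n>0$ are further independent variables with $kNd_n^2\sim\Ga(1+k(N-n))$. In the planar case we set $d_n=1$. In both cases $\cF_n$ is generated by the variables used to define $\phi_0,\dots,\phi_n$, and
\[
Y_n(z):=\sum_{j\le n}\xi_j\phi_j(z),\qquad K_n(z,w):=\sum_{j\le n}\phi_j(z)\overline{\phi_j(w)} .
\]

\begin{lem}\label{lem:sph}
For the spherical recurrence, the law of the zero set of $Y_N$ is invariant under rotations about $0$ and under the maps $z\mapsto(z+a)/(1-\bar az/N)$, $a\in\C$. Its intensity is $\pi^{-1}(1+|z|^2/N)^{-2}$.
\end{lem}
\begin{proof}
Let $P,Q$ be independent standard complex Gaussian matrices with rows $0,\dots,N$ and columns $0,\dots,N-1$. The $N+1$ signed maximal minors of $P-\zeta Q$ are polynomials of degree at most $N$ in $\zeta$. Let $\mathcal R$ be the determinant of their coefficient matrix. Then $|\mathcal R|$ is invariant under unitary transformations of the rows and of the columns. It is also invariant under the action of $SU(2)$ on the pair $(P,Q)$, because $SU(2)$ acts on binary forms with determinant one.

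We claim that unitary row and column operations bring $(P,Q)$ to the following form, with independent entries:
\begin{itemize}
\item $P_{n+1,n}=c_{n+1}>0$, where $c_n^2\sim\Ga(n)$;
\item $Q_{nn}=q_n>0$, where $q_n^2\sim\Ga(N-n+1)$;
\item the entries above these positions are standard complex Gaussians, and those below are zero.
\end{itemize}
We use downward induction on $n$, starting at $n=N$. Suppose that the unreduced blocks are independent and of size $(n+1)\times n$, that the $P$-block is Gaussian, and that the $Q$-block has density proportional to $\det(Q^\dagger Q)^{N-n}e^{-\Tr Q^\dagger Q}$. Rotate the rows so that the last row of the $Q$-block vanishes, and apply an independent Haar rotation to the other rows. Comparing singular value densities, we see that the remaining square block $Q'$ has density proportional to $|\det Q'|^{2(N-n+1)}e^{-\Tr Q'^\dagger Q'}$. Next rotate the columns so that the last row of the $P$-block becomes $(0,\dots,0,c_n)$. This does not affect the law of $Q'$ or of the other rows of $P$.

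Let $Q''$ consist of the first $n-1$ columns of $Q'$, and let $q_{n-1}$ be the distance of the last column from their span. Then $|\det Q'|^2=q_{n-1}^2\det(Q''^\dagger Q'')$. So $Q''$ has the density required at the next step, and $q_{n-1}^2\sim\Ga(N-n+2)$. The component of the last column in the span is a standard Gaussian vector. The next row rotation, with a suitable phase, puts $q_{n-1}$ on the diagonal. This proves the claim.

In the reduced form, the minor without row $j$ has degree $j$ and leading coefficient $\pm q_0\cdots q_{j-1}c_{j+1}\cdots c_N$. Hence $|\mathcal R|=\prod_nc_n^{\,n}\prod_nq_n^{N-n}$. Reweight the law of $(P,Q)$ by $|\mathcal R|^{\beta-2}$. Then $c_n^2\sim\Ga(kn)$ and $q_n^2\sim\Ga(1+k(N-n))$. With $\zeta=z/\sqrt N$, the equation $(\phi_0,\dots,\phi_N)(P-\zeta Q)=0$ is now \eqref{eq:sp}.

The zeros of $Y_N$ therefore have the law of the zeros of $\det[P-\zeta Q\,|\,\xi]$, where $\xi$ is an independent Gaussian column. The reweighted law is $SU(2)$-invariant. So these $N$ points $\zeta$ are invariant in law under the rotations of the Riemann sphere, and both assertions follow.
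\end{proof}

\subsection{Stabilization of the kernel}

Fix $R,k_0>0$ and $\varepsilon\in(0,1)$, and let $k\ge k_0$. Let $\ell$ be a large integer and $\Omega=\{|z-z_0|\le R\}$. We assume one of the following:
\begin{equation}\label{eq:set}
\begin{array}{ll}
\text{planar case:}&|z_0|^2\le(1-\varepsilon)\ell,\quad n\ge\ell;\\
\text{spherical case:}&z_0=0,\quad \ell\le n\le N.
\end{array}
\end{equation}
Constants depend only on $R,k_0,\varepsilon$. Put
\begin{gather*}
u_n(z)=\log K_n(z,z),\qquad \rho_n(z,w)=\frac{K_n(z,w)}{\sqrt{K_n(z,z)K_n(w,w)}},\\
v_n(z)=\frac{\phi_n(z)}{\sqrt{K_{n-1}(z,z)}},\qquad \tilde v_n=\frac{v_n}{\sqrt{1+|v_n|^2}} .
\end{gather*}
Both recurrences take the form
\begin{equation}\label{eq:v}
v_{n+1}(z)=a_{n+1}^{-1}\big(zd_n\tilde v_n(z)+k^{-1/2}\gamma_n(z)\big).
\end{equation}
Given $\cF_n$, the variables $a_{n+1}$, $d_n$, $\gamma_n$ are independent, and $\gamma_n$ is a centered complex Gaussian field. Its covariance on $\Omega$ is $\rho_n$ in the planar case and $\rho_n+O(1/N)$ in the spherical case.

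\begin{lem}\label{lem:stab}
Under \eqref{eq:set}, for large $\ell$ and all $z,w\in\Omega$, we have $\E|v_n(z)|^4\le Cn^{-2}$ and
\[
\E\big|\rho_n(z,w)-\rho_\ell(z,w)\big|+\E\big|(u_n-u_\ell)(z)-(u_n-u_\ell)(w)\big|\le C\ell^{-1/2}.
\]
\end{lem}
\begin{proof}
We have $\E a_j^{-2}=(j-1/k)^{-1}$, $\E a_j^{-4}=(j-1/k)^{-1}(j-2/k)^{-1}$ and $\E d_j^4\le C$. For $j\ge(1-\varepsilon/2)\ell$, equation \eqref{eq:v} therefore gives
\[
\|v_{j+1}\|_4\le(1-c)\|\tilde v_j\|_4+Cj^{-1/2}
\]
with some $c>0$. Since $|\tilde v_j|\le\min(1,|v_j|)$, iteration proves the first bound.

Put $V_j=|v_j(z)|^2+|v_j(w)|^2$ and
\[
I_j=v_j(z)\overline{v_j(w)}-\tfrac12\rho_{j-1}V_j,\qquad J_j=|v_j(z)|^2-|v_j(w)|^2,
\]
where $\rho_j=\rho_j(z,w)$. The definitions give
\[
\rho_j=\frac{\rho_{j-1}+v_j(z)\overline{v_j(w)}}{\sqrt{(1+|v_j(z)|^2)(1+|v_j(w)|^2)}},\qquad
u_j-u_{j-1}=\log(1+|v_j|^2).
\]
So the increment of $\rho_j$ is $I_j+O(V_j^2)$, and that of $u_j(z)-u_j(w)$ is $J_j+O(V_j^2)$. The error terms with $j>\ell$ have total $L^1$ norm $O(1/\ell)$.

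Now compute $\E[I_{j+1}|\cF_j]$ from \eqref{eq:v}. The contribution of $\gamma_j$ cancels exactly in the planar case, and it is $O(1/(jN))=O(j^{-2})$ in the spherical case. What remains is
\[
\E a_{j+1}^{-2}\;\E d_j^2\;\Big\{z\bar w\,\tilde v_j(z)\overline{\tilde v_j(w)}-\tfrac12\rho_j\big(|z\tilde v_j(z)|^2+|w\tilde v_j(w)|^2\big)\Big\}.
\]
Each of $z\bar w$, $|z|^2$, $|w|^2$ equals $|z_0|^2+O(\sqrt j)$, and $\rho_j=\rho_{j-1}+O(V_j)$. Hence, for $j\ge\ell$,
\[
\E[I_{j+1}|\cF_j]=\theta_jI_j+O\big(j^{-1/2}V_j+V_j^2+j^{-2}\big),\qquad
\theta_j:=|z_0|^2\,\E a_{j+1}^{-2}\in[0,1-c].
\]
Thus $I_{j+1}=\theta_jI_j+\mathsf m_j+\mathsf r_j$. The $\mathsf m_j$ are martingale differences with $\E|\mathsf m_j|^2\le Cj^{-2}$, and $\E|\mathsf r_j|\le Cj^{-3/2}$.

Solving this linear recursion expresses $\sum_{j=\ell+1}^nI_j$ as a combination of $I_\ell$ and the $\mathsf m_j+\mathsf r_j$, with deterministic coefficients bounded by $1/c$. Its $L^1$ norm is therefore $O(\ell^{-1/2})$. The sequence $J_j$ satisfies a recursion of the same form, by the same computation.
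\end{proof}

\subsection{Stabilization of the zeros}

Let $\varphi\in C_c^\infty(\C)$ be real and supported in $\{|z|\le R\}$, and put $\varphi_0=\varphi(\cdot-z_0)$. For a polynomial $f$ let
\begin{equation}\label{eq:lin}
\sZ(f):=\sum_{z:\,f(z)=0}\varphi_0(z)=\frac1{4\pi}\int\nabla^2\varphi_0\,\log|f|^2\,dm .
\end{equation}
We measure the distance between laws on $\R$ by the bounded Lipschitz metric.

\begin{lem}\label{lem:zeros}
\begin{description}
\item{\rm(a)} The distance between the laws of $\sZ(Y_n)$ and $\sZ(Y_\ell)$ tends to $0$ as $\ell\to\infty$, uniformly under \eqref{eq:set} and uniformly in $k\ge k_0$.
\item{\rm(b)} In the planar case with $k$ fixed, the same holds for $\sZ(\phi_{n+1})$ and $\sZ(Y_\ell)$, uniformly in $n\ge(1+\varepsilon)\ell$ and $|z_0|^2\le(1-\varepsilon)\ell$.
\end{description}
\end{lem}
\begin{proof}
In case (a) put $f=Y_n$ and $\eta=e^{-u_n/2}Y_n$. In case (b) put $f=\phi_{n+1}$ and
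\[
\vartheta=z_0/\sqrt n,\qquad \eta_j=\sqrt k\,z\tilde v_j+\gamma_j,\qquad \eta=(1-|\vartheta|^2)^{1/2}\eta_n .
\]
In both cases $f$ equals $e^{u_n/2}\eta$ times a factor independent of $z$. Since $\int\nabla^2\varphi_0\,dm=0$, Lemma \ref{lem:stab} gives
\begin{equation}\label{eq:dec}
\sZ(f)=\frac1{4\pi}\int\nabla^2\varphi_0\,u_\ell\,dm+\frac1{4\pi}\int\nabla^2\varphi_0\,\log|\eta|^2\,dm+O_{L^1}(\ell^{-1/2}).
\end{equation}
The first term is $\cF_\ell$-measurable and is the same as for $f=Y_\ell$.

Given $\cF_n$, the value $\eta(z)$ is a complex Gaussian with variance between $\varepsilon$ and $1$. Moreover $\E|\eta(z)|^2\le C$ by Lemma \ref{lem:stab}. Hence $\E(\log|\eta(z)|^2)^2\le C$ on $\Omega$. We use the sampling argument of \cite{TV}: replace the second integral by its Monte Carlo average over $s$ independent uniform points $w_1,\dots,w_s$ of $\Omega$. The error is $O(s^{-1/2})$ in $L^2$.

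Fix $s$ and these points, and regard $\rho_j$ as an $s\times s$ correlation matrix. It remains to find a standard complex Gaussian vector $\zeta$, independent of $\cF_\ell$, such that
\begin{equation}\label{eq:cpl}
\big(\eta(w_i)\big)_{i\le s}-\rho_\ell^{1/2}\zeta\to0\quad\text{in probability, uniformly.}
\end{equation}
Indeed, given $\cF_\ell$, the vector $\rho_\ell^{1/2}\zeta$ has the law of $(e^{-u_\ell/2}Y_\ell)(w_i)$, $i\le s$. Its coordinates are standard Gaussians, so \eqref{eq:cpl} carries over to the logarithms.

In case (a) we can write $(\eta(w_i))_i=\rho_n^{1/2}\zeta$ with $\zeta$ independent of $\cF_n$. Then \eqref{eq:cpl} follows from Lemma \ref{lem:stab} and the uniform continuity of the matrix square root.

In case (b), equation \eqref{eq:v} gives
\[
\eta_{j+1}=\frac z{a_{j+1}\sqrt{1+|v_{j+1}|^2}}\,\eta_j+\gamma_{j+1}.
\]
Fix an integer $h$. For $n-h\le j<n$, the coefficient of $\eta_j$ is $\vartheta+o(1)$ in $L^2$, and $\|\eta_j\|_2\le C$. Therefore, in $L^1$,
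\[
\eta_n=\sum_{r=0}^{h-1}\vartheta^r\gamma_{n-r}+O(|\vartheta|^h)+o(1).
\]
Write $(\gamma_j(w_i))_i=\rho_j^{1/2}\zeta_j$, where $\zeta_j$ is a standard Gaussian vector that is $\cF_{j+1}$-measurable and independent of $\cF_j$. By Lemma \ref{lem:stab} we may replace each $\rho_j$ by $\rho_\ell$. Take
\[
\zeta=\Big(\sum_{r<h}|\vartheta|^{2r}\Big)^{-1/2}\sum_{r<h}\vartheta^r\zeta_{n-r}.
\]
Since $|\vartheta|^2\le1-\varepsilon$, we obtain \eqref{eq:cpl} by letting $h\to\infty$ sufficiently slowly.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:mom}}

First let $\beta=2+2r$ with an integer $r\ge0$. Put $\hat p=e^{(\tau-1)\cL_\beta/2}p$, and define $\hat q$ likewise. Apply Lemma \ref{lem:SB} on the complex Hermitian matrices to $p\Kr^r$ and $q\Kr^r$. By Lemma \ref{lem:int},
\[
\E\big[p(G)\overline{q(G)}\,|\Kr(G)|^{2r}\big]=\E\big[\hat p(X)\overline{\hat q(X)}\,|\Kr(X)|^{2r}\big],
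\]
where $X$ is a GUE matrix. By Lemma \ref{lem:hess}, the left side is a constant times $\E[p(\Lambda)\overline{q(\Lambda)}]$. By \eqref{eq:Kr}, $|\Kr(X)|^{2r}$ is $|\Delta(x)|^{2r}$ times a function of the eigenvectors, which are independent of the eigenvalues $x$. So the right side is a constant times $\E_\beta[\hat p\,\overline{\hat q}\,]$. The choice $p=q=1$ shows that the two constants agree. This proves \eqref{eq:mom} for $\beta=2,4,6,\dots$.

It remains to show that both sides of \eqref{eq:mom} are polynomials in $\beta$.

On the left, averaging over the Gaussian variables gives a polynomial in $b_1,\dots,b_{N-1}$ whose coefficients do not depend on $\beta$. Conjugation by the diagonal matrix with $j$ entries $1$ followed by entries $-1$ changes the sign of $b_j$ and of some of the $g$'s, and changes nothing else. Hence this polynomial is even in each $b_j$. Every even moment of $b_j$ is a polynomial in $\beta$.

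On the right, the coefficients of $\hat p$ and $\hat q$ are polynomials in $\beta$. If $f$ is a homogeneous symmetric polynomial of degree $d$, integration by parts gives $d\,\E_\beta f=\E_\beta[\cL_\beta f]$. By induction on $d$, $\E_\beta f$ is a polynomial in $\beta$. \qed

\subsection{Proof of Theorem \ref{thm:id}}

Apply Lemma \ref{lem:SB} on the space of real, complex or quaternion Hermitian matrices, and use \eqref{eq:rad}. This shows that the eigenvalues of $Z$ satisfy \eqref{eq:mom}. Hence
\begin{equation}\label{eq:same}
\E\big[p(Z)\overline{q(Z)}\big]=\E\big[p(H)\overline{q(H)}\big]
\end{equation}
for all symmetric polynomials $p,q$. For $N\ge3$ these moments grow too fast for Carleman's criterion, so we first remove a radial factor.

The matrix $H$ is a linear function of independent variables, namely $x_j/\sqrt2$, $y_j/\sqrt2$, $g_{jl}$ and $b_j$. Their squared moduli are Gamma variables, and their signs or phases are independent of the moduli. A sum of independent Gamma variables is independent of their proportions. Thus $H=\sqrt{\Gamma_a}\,H'$, where $\Gamma_a\sim\Ga(a)$ and $H'$ is bounded and independent of $\Gamma_a$. In the same way $Z=\sqrt{\Gamma_{a'}}\,Z'$.

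Choose $c>\max(a,a')$. Each of $\Gamma_a$ and $\Gamma_{a'}$ has the law of $\Gamma_c$ times an independent Beta variable. So, in law,
\[
H=\sqrt{\Gamma_c}\,H'',\qquad Z=\sqrt{\Gamma_c}\,Z'',
\]
with $H''$ and $Z''$ bounded and independent of $\Gamma_c$. For homogeneous $p,q$, divide \eqref{eq:same} by $\E\,\Gamma_c^{(\deg p+\deg q)/2}$. We find that the elementary symmetric functions of the eigenvalues of $H''$ and of $Z''$ have the same mixed moments. These are bounded random vectors in $\C^N$, so they have the same law. They determine the unordered eigenvalues, and multiplication by $\sqrt{\Gamma_c}$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:den}}

By unitary invariance, the eigenvalue law in Lemma \ref{lem:hess} does not change if $e_1$ is replaced by an independent standard Gaussian vector $v$. The total weight is then multiplied by $\E\|v\|^{N(\beta-2)}=\Gamma(kN)/\Gamma(N)$.

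Use the Schur decomposition $G=U(\diag z+T)U^\dagger$ with randomly ordered eigenvalues. Here $T$ is Gaussian and independent of $z$. The density of $z$ is
\[
\frac{|\Delta(z)|^2e^{-\sum|z_j|^2}}{\pi^NN!\prod_{j=1}^N\Gamma(j)}
\]
(see \cite{Gin} and \cite[Chapter 6]{HKPV}). The vector $U^\dagger v$ is again an independent standard Gaussian vector, which we rename $v$. As in \eqref{eq:Kr}, the Krylov determinant has modulus $|\Delta(z)|\prod_j|(Wv)_j|$. Raise this to the power $\beta-2$, average over $T$ and $v$, and divide by the total weight. \qed

\subsection{Proof of Theorem \ref{thm:circ}}

We use the planar recurrence. Fix $z$ and put
\[
\kappa_n=(a_1\cdots a_n)^2K_n(z,z)=a_n^2\kappa_{n-1}+|p_n(z)|^2,\qquad
U_N(z)=\log\Big(N!\max_{0\le j\le N}\frac{|z|^{2j}}{j!}\Big).
\]
Given $\cF_n$, the value $p_{n+1}(z)$ is a complex Gaussian with mean $zp_n(z)$ and variance $\kappa_n/k$. Also $a_n$ is independent of $\kappa_{n-1}$. Hence
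\[
\E|p_{n+1}|^2=|z|^2\,\E|p_n|^2+k^{-1}\E\kappa_n,\qquad \E\kappa_n=n\,\E\kappa_{n-1}+\E|p_n|^2,
\]
with $p_0=\kappa_0=1$. With $(c)_r=c(c+1)\cdots(c+r-1)$, induction gives
\[
\E|p_n|^2=\sum_{j=0}^n\binom nj|z|^{2j}(1/k)_{n-j},\qquad
\E\kappa_n=k\sum_{j=0}^n\binom nj|z|^{2j}(1/k)_{n-j+1}.
\]
Since $(1/k)_r\le r!\,(r+1)^C$, we obtain $\E|p_N(z)|^2\le N^Ce^{U_N(z)}$.

For a lower bound, note that the zeros of the monic polynomial $p_j$ are rotation invariant in law. Indeed $e^{i\alpha}H$ is conjugate, by a diagonal unitary, to a matrix with the law of $H$. Jensen's formula then gives $\E\log|p_j(z)|^2\ge j\log|z|^2$ for all $j\le N$. Conditional Gaussianity gives $\E\log|p_N|^2\ge\E\log\kappa_{N-1}-C$. For $j<N$ we have
\[
\kappa_{N-1}\ge a_{j+1}^2\cdots a_{N-1}^2|p_j|^2,\qquad \E\log a_n^2\ge\log n-\frac1{kn}.
\]
Together these bounds give $\E\log|p_N(z)|^2\ge U_N(z)-C\log N$.

Let $D=\log|p_N(z)|^2-U_N(z)$. Then $\E D_+\le\log(1+\E e^D)\le C\log N$ and $\E D\ge-C\log N$. So $\E|D|\le C\log N$, uniformly in $z$. By Stirling's formula,
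\[
U_N(\sqrt N\zeta)=\log N!+NU(\zeta)+O(\log N),\qquad
U(\zeta)=\begin{cases}|\zeta|^2,&|\zeta|\le1,\\1+\log|\zeta|^2,&|\zeta|>1,\end{cases}
\]
uniformly in $\zeta$. Since $\nabla^2U=4\cdot{\bf 1}_{|\zeta|<1}$, the theorem follows from the formula \eqref{eq:lin}. \qed

\subsection{Proof of Theorem \ref{thm:bulk}}

If the linear statistics of a sequence of point processes converge in law for every real $\varphi\in C_c^\infty$, then the sequence is tight and all its limit points have the same Laplace functional. By Lemma \ref{lem:zeros} (a) with $z_0=0$, the zeros of the planar $Y_n$ therefore converge in law as $n\to\infty$. We call the limit $\Xi^{(\beta)}$.

\textit{Proof of} (ii). For fixed $\ell$, the spherical $Y_\ell$ converges in law to the planar $Y_\ell$ as $N\to\infty$, because $d_n\to1$. Lemma \ref{lem:zeros} (a) is uniform in $N$, so the zeros of the spherical $Y_N$ also converge to $\Xi^{(\beta)}$. The maps in Lemma \ref{lem:sph} converge locally uniformly to $z\mapsto z+a$. This proves the invariance.

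For the intensity, apply \eqref{eq:dec} to the spherical $Y_N$. The first term equals $\E[\sZ(Y_\ell)|\cF_\ell]$, so it is bounded by $\ell\|\varphi\|_\infty$. The second term is bounded in $L^2$. As $\ell$ is arbitrary, the variables $\sZ(Y_N)$ are uniformly integrable. Their means tend to $\pi^{-1}\int\varphi\,dm$ by Lemma \ref{lem:sph}.

\textit{Proof of} (i). Take $z_0=z_N$ and $\ell=\lfloor(1-2\varepsilon)N\rfloor$. If $\varepsilon$ is small and $N$ is large, then $|z_N|^2\le(1-\varepsilon)\ell$ and $N-1\ge(1+\varepsilon)\ell$. By Lemma \ref{lem:zeros} (b), the laws of $\sZ(\phi_N)$ and $\sZ(Y_\ell)$ are at distance $o(1)$. Now let $n\to\infty$ in Lemma \ref{lem:zeros} (a), with $N$ fixed. This shows that the law of $\sZ(Y_\ell)$ is at distance $o(1)$ from that of $\int\varphi(z-z_N)\,\Xi^{(\beta)}(dz)$. By (ii), the latter law does not depend on $z_N$.

\textit{Proof of} (iii). For fixed $j$ we have $a_j^2\to j$ in probability as $k\to\infty$. Hence $\phi_j(z)\to z^j/\sqrt{j!}$ by \eqref{eq:pl}, and $Y_\ell$ converges to $\sum_{j\le\ell}\xi_jz^j/\sqrt{j!}$. Lemma \ref{lem:zeros} (a) is uniform in $k\ge1$, so we may then let $\ell\to\infty$. \qed

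\subsection{Proof of Theorem \ref{thm:dyn}}

(i) The polynomial $\Kr$ is homogeneous of degree $N(N-1)/2$. In polar coordinates $r=|M|$, the measure $\mu(dM)=|\Kr|^{\beta-2}dM$ is therefore the product of $r^{d-1}dr$ and a measure on the unit sphere, where
\[
d=\dim_\R\cV+(\beta-2)N(N-1)/2 .
\]
By Lemma \ref{lem:hess}, the angular measure is finite and $d>0$.

The density of $\nu_t$ with respect to $\mu$ is $f_t=ct^{-d/2}e^{-r^2/2t}$. It solves $\partial_tf_t=\frac12r^{1-d}\partial_r(r^{d-1}\partial_rf_t)$, and a cutoff shows that it lies in the domain of $\mathcal E$. Integration by parts in $r$ alone gives
\[
\mathcal E(f_t,g)=-\int(\partial_tf_t)\,g\,d\mu,\qquad g\in C_c^\infty(\cV).
\]
So $f_t$ lies in the domain of the generator and solves the evolution equation in $L^2(\mu)$. The semigroup thus maps $f_s$ to $f_t$. It preserves the mass of the strictly positive function $f_s$, so it is conservative. The law of the eigenvalues is given by Lemma \ref{lem:hess} and scaling.

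(ii) On $\{\Kr\ne0\}$ the diffusion is a BM with the smooth drift $\frac{\beta-2}4\nabla\log|\Kr|^2$. The covariances of $B$ give
\[
\langle dB,\Tr(F\,dB)\rangle=\tau F\,dt,\qquad \langle dB,\overline{\Tr(F\,dB)}\rangle=F^\dagger dt .
\]
This proves \eqref{eq:sdeM}.

To compute $F$, consider a first-order variation $dM$, and put $Y=S^{-1}dM\,S$ and $dU=S^{-1}dS$. Then $d\Lambda_j=Y_{jj}$, and $dU_{ln}=Y_{ln}/(\Lambda_n-\Lambda_l)$ for $l\ne n$. The columns of $S$ add up to $e_1$, so each row of $dU$ adds up to zero. By \eqref{eq:Kr} we have $\Kr=\Delta(\Lambda)\det S$. Hence
\begin{equation}\label{eq:F}
\Tr(F\,dM)=d\log\Delta+\Tr dU=\sum_{l\ne n}\frac{Y_{ll}+Y_{ln}}{\Lambda_l-\Lambda_n}.
\end{equation}
For $dM=dB$ we have
\[
\langle Y_{jj'},\overline{Y_{ln}}\rangle=A^{-1}_{jl}A_{nj'}\,dt,\qquad
\langle Y_{jj'},Y_{ln}\rangle=\tau\,\delta_{jn}\delta_{j'l}\,dt .
\]
By second-order perturbation theory, the It\^o term of $\Lambda_j$ is
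\[
\sum_{l\ne j}\frac{\langle Y_{jl},Y_{lj}\rangle}{\Lambda_j-\Lambda_l}=\tau\sum_{l\ne j}\frac{dt}{\Lambda_j-\Lambda_l}.
\]
The drift in \eqref{eq:sdeM} adds $\frac{\beta-2}4$ times the bracket of $Y_{jj}$ with the sum of \eqref{eq:F} and its complex conjugate. These terms give \eqref{eq:sdeL}.

Finally let $\beta\ge2$. By homogeneity $|M|^2$ is a squared Bessel process of dimension $d$, so $M$ does not explode. Lemma \ref{lem:int} gives $\square\Kr=\square\Kr^2=0$, and hence $\square\log\Kr=0$. Since $\log\Kr$ is locally holomorphic, $\log|\Kr|^2$ is annihilated by the generator of $B$. Thus $\log|\Kr(M(t))|^2$ is a continuous local martingale plus a nondecreasing process. It cannot tend to $-\infty$, because a continuous local martingale cannot.

On each compact subset of $\{\Kr\ne0\}$ the drift is bounded. By Girsanov's theorem, the solution stopped on leaving such a set has a law absolutely continuous with respect to that of the stopped BM, on bounded time intervals. The matrices with a multiple eigenvalue form an algebraic set of real codimension at least two, which the BM does not hit. Hence $\sigma=\infty$. \qed

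\section{Future Problems}\label{sec:future}

\begin{description}
\item{(1)} For $\tau=0$ and fixed $N$, the eigenvalues become independent Gaussians as $\beta\to0$. We expect that $\Xi^{(\beta)}$ tends to the Poisson process in this limit.
\item{(2)} Near $n=|z|^2$ the recurrence \eqref{eq:pl} passes through a turning point. A diffusion limit in this window should describe the spectral edge for every $\beta$.
\item{(3)} We expect that smooth linear statistics of $\Xi^{(\beta)}$ converge, on large scales, to a Gaussian free field with variance proportional to $1/\beta$. This would also show that the processes $\Xi^{(\beta)}$ are pairwise distinct, which we have not proved.
\item{(4)} The regime $1-\tau\asymp1/N$ should connect $\Xi^{(\beta)}$ with the bulk limit of the Hermitian $\beta$-ensemble.
\item{(5)} Is there a family of processes, defined for all $\beta$, that reproduces the multi-time eigenvalue laws of the complex symmetric and self-dual matrix BMs? See \cite{Fyo} for parametric correlations in these classes.
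\end{description}

\end{document}
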